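# THE EXACT LOGARITHMIC COST OF ADAPTATION IN ERGODIC MARKOV CONTROL PROCESSES, FOR ALMOST EVERY DISTURBANCE PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system $x_{t+1}=F(x_t,a_t,\xi_t)$ on Borel spaces, with possibly unbounded costs, is driven by observed i.i.d. disturbances. Their density is an unknown member $\rho_\theta$ of a regular $d$-dimensional family. We assume weighted growth and drift bounds and uniform geometric ergodicity, but no continuity, convexity, compactness or action gap in the control model. We construct an adaptive policy whose $n$-stage regret is $(\kappa(\theta)+o(1))\log n$ for almost every $\theta$, with an explicit finite $\kappa$. No policy has a smaller constant on a set of positive measure. The same policy and constant are optimal for the discounted regret as the discount factor tends to one. For $0<\gamma<1/2$ the regret is $O(n^\gamma)$ outside a set of $(d-2\gamma)$-dimensional Hausdorff measure zero, and this bound is sharp.

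*Mathematics Subject Classification:* 93E20, 93E35, 90C40.

*Keywords and phrases:* Markov control process, adaptive policy, regret, Alexandrov's theorem.

## 1 Introduction

A controller runs the system

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots, \tag{1}$$

and pays $c(x_t,a_t)$ at each stage. It knows $F$ and $c$, and it sees each of the i.i.d. disturbances $\xi_t$ after acting, but it does not know their density. Minjárez-Sosa [15] showed, under drift and ergodicity conditions, that the optimal average cost can still be attained. His function $F$ is only measurable, and an optimal stationary policy need not exist.

Average optimality means that the *regret* $R_n$, the excess expected cost over $n$ stages, is $o(n)$. It leaves open how much ignorance actually costs. We answer this question, again for merely measurable models, when the density lies in a regular family $\{\rho_\theta\}$, $\theta\in\Theta\subset\mathbb R^d$.

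Let $J(f,\theta)$ be the average cost of a stationary policy $f$, let $j=\inf_fJ(f,\cdot)$, and let $I(\theta)$ be the Fisher information. Put

$$\kappa(\theta)=\frac12\,\liminf_{J(f,\theta)\to j(\theta)}\operatorname{tr}\Big[I(\theta)^{-1}\big(\nabla^2J(f,\theta)-\nabla^2j(\theta)\big)\Big]. \tag{2}$$

Under Assumption 2.1 (stability) and Assumption 2.3 (regularity of the family), $\kappa$ is defined and finite almost everywhere. Our main result, Theorem 4.2, states that one policy satisfies $R_n/\log n\to\kappa(\theta)$ for almost every $\theta$, and that every policy satisfies $\liminf R_n/\log n\ge\kappa(\theta)$ for almost every $\theta$. The policy is Mandl's principle of estimation and control [13] with a second-order correction, which cannot in general be omitted. Theorem 4.3 bounds the size of the sets on which the regret is polynomial.

In the worst case over $\theta$ the order is a square root; see Wan, Sinclair, Shah and Wainwright [20] for finite episodic models with observed disturbances. The faster rates known to us rely on structure in the control problem. Exact logarithmic constants are known for finite models or finitely many control laws [2, 6, 9], where the main difficulty is exploration, and for linear systems [11]. A Hessian paired with an inverse information matrix, as in (2), appears for smooth problems in [19]. Wang, Blanchet and Glynn [21] obtain fast rates for learned discounted policies under structural conditions. Here the action set is arbitrary, the optimum may be non-unique or unattained, and $j$ may have a dense set of kinks.

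The proof has three parts.

- The function $j$ is semiconcave, so Alexandrov's theorem supplies almost everywhere the curvature that is usually assumed. Hessians of convex potentials are used in a related way in online learning [1].
- On short time windows an arbitrary policy is asymptotically no better than one stationary policy, simultaneously for all statistically plausible parameters.
- A martingale argument in the parameter space turns posterior averages into statements about almost every fixed $\theta$.

The form of the lower bound follows the superefficiency theorems of Le Cam [12], Rissanen [16], and Barron and Hengartner [3].

The class of densities in [15] is nonparametric, so our theorems do not contain those of [15]. Example 6.4 shows that the logarithmic law can fail in infinite dimension.

Section 2 describes the model and Section 3 contains the lemmas. Sections 4 and 5 treat the average and discounted criteria. Section 6 gives a queueing application and the counterexamples.

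## 2 The control model

The state, action and disturbance spaces $X,A,S$ are Borel spaces, and $ds$ is a $\sigma$-finite measure on $S$. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and each $A(x)$ is nonempty. The maps $F:\mathbb K\times S\to X$ and $c:\mathbb K\to[0,\infty)$ are Borel. The parameter set $\Theta\subset\mathbb R^d$ is bounded, open and convex.

A policy $\pi$ chooses $a_t\in A(x_t)$, possibly at random, from the history $h_t=(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$. As in [4], policies and functions are universally measurable. We write $E^\pi_{\theta,x}$, or just $E_\theta$, for expectations.

Let $\mathbb F$ be the set of randomized stationary policies, and put $g(x,f)=\int g(x,a)f(da\mid x)$. Define

$$Q_\theta u(x,a)=\int u[F(x,a,s)]\rho_\theta(s)\,ds,\qquad Q_{f,\theta}u(x)=Q_\theta u(x,f).$$

Given $W\ge1$, the space $L_W^\infty$ consists of the functions with $\|u\|_W=\sup|u|/W<\infty$.

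**Assumption 2.1** *There are Borel functions $W,\varphi\ge1$ and constants $\beta,\eta\in(0,1)$, $b,M<\infty$ such that, for all $\theta$:*

*a) $c(x,a)\le W(x)$ and $W[F(x,a,s)]\le\varphi(s)W(x)$;*

*b) $Q_\theta W(x,a)\le\beta W(x)+b$ on $\mathbb K$;*

*c) each $f\in\mathbb F$ has an invariant probability $\nu_{f,\theta}$, and $\|Q_{f,\theta}^tu-\nu_{f,\theta}(u)\|_W\le M\eta^t\|u\|_W$ for all $t\ge0$ and $u\in L_W^\infty$.*

For $g$ defined on $\mathbb K$, we write $\nu_{f,\theta}(g)$ for the integral of $g(\cdot,f)$. By (b), under any policy,

$$E_\theta[W(x_{t+i})\mid h_t]\le\beta^iW(x_t)+\frac b{1-\beta},\qquad \nu_{f,\theta}(W)\le\frac b{1-\beta}. \tag{3}$$

**Remark 2.2** Parts (b) and (c) follow from the minorization and drift conditions of [8] and [15, Definition 5.1(c)], with $W$ in place of the weight $W^p$ of [15]. Suppose that for each $\theta$ there are a probability $m$ and a function $\psi\ge0$ on $\mathbb K$ with

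$$Q_\theta\ge\psi m,\quad Q_\theta W\le\beta W+\psi\, m(W),\quad m(W)\le b,\quad \inf_f m(\psi(\cdot,f))\ge\bar\psi>0 .$$

Decomposing at the first regeneration gives $Q^n_{f,\theta}(\cdot\mid x)\ge(1-\beta^nW(x))^+\bar\psi^{\,n}m$. For one large $n$, Harris' theorem [10] then applies to $Q^n_{f,\theta}$ with constants depending only on $\beta,b,\bar\psi$.

**Optimality criteria.** Set

$$J(f,\theta)=\nu_{f,\theta}(c),\qquad j(\theta)=\inf_{f\in\mathbb F}J(f,\theta),\qquad \ell(f,\theta)=J(f,\theta)-j(\theta).$$

The regret and the discounted cost of a policy are

$$R_n(\pi,x,\theta)=E^\pi_{\theta,x}\sum_{t<n}c(x_t,a_t)-nj(\theta),\qquad V_\alpha(\pi,x,\theta)=E^\pi_{\theta,x}\sum_{t\ge0}\alpha^tc(x_t,a_t).$$

We put $V_\alpha(x,\theta)=\inf_\pi V_\alpha(\pi,x,\theta)$. By Lemma 3.2 below, the least $n$-stage cost for a controller who knows $\theta$ is $nj(\theta)+O(1)$.

**Assumption 2.3** *a) The densities $\rho_\theta$ are positive. The map $\theta\mapsto\log\rho_\theta(s)$ is $C^3$, and its derivatives of orders one to three are bounded in norm by some $\zeta(s)\ge1$. Moreover $\rho_\theta\le\bar\rho$, where $\int\varphi\,\zeta^4\bar\rho\,ds<\infty$.*

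*b) The Fisher information satisfies $I(\theta)\succeq\iota\,\mathrm{Id}$ for some $\iota>0$.*

*c) There are estimators $\hat\theta_t(\xi_0,\dots,\xi_{t-1})\in\Theta$ such that, under each $\theta$, the vectors $Z_t=\sqrt t(\hat\theta_t-\theta)$ have bounded fourth moments and*

$$Z_t=I(\theta)^{-1}t^{-1/2}\sum_{i<t}\nabla\log\rho_\theta(\xi_i)+o_P(1).$$

**Remark 2.4** Assumption 2.3 holds for a minimal exponential family $\rho_\theta\propto e^{\theta\cdot T}$, provided $\overline\Theta$ lies in the interior of the natural parameter set and $\varphi$ is bounded by a polynomial in $|T|$. Take $\zeta=C(1+|T|)$. Let $\hat\theta_t$ be the point of $\Theta$ that matches the sample mean of $T$, or a fixed point if there is none. In particular, this covers an unknown law on a finite set with probabilities bounded away from zero.

Constants $C$ do not depend on $\theta$, the policy, the state or the time. Constants $C_\theta$ may depend on $\theta$.

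## 3 Preliminaries

Assumptions 2.1 and 2.3 are in force in Sections 3–5.

**Lemma 3.1** *The function $J(f,\cdot)$ is $C^3$. It and its derivatives up to order three are bounded by a constant $C_1$ that depends only on the bounds in the assumptions.*

**Proof:** The derivatives of $\rho_\theta$ up to order three are bounded by $5\zeta^3\bar\rho$. Hence $\theta\mapsto Q_{f,\theta}$ is $C^3$ in the operator norm of $L^\infty_W$, with bounds uniform in $f$.

The operator $G_{f,\theta}=\sum_{t\ge0}(Q_{f,\theta}^t-\nu_{f,\theta})$ has norm at most $M/(1-\eta)$, and $(\mathrm{Id}-Q_{f,\theta})G_{f,\theta}=\mathrm{Id}-\nu_{f,\theta}$. Integrating this identity against $\nu_{f,\theta'}$ gives, for $\theta'$ near $\theta$, the perturbation formula [17]

$$\nu_{f,\theta'}=\nu_{f,\theta}\big[\mathrm{Id}-(Q_{f,\theta'}-Q_{f,\theta})G_{f,\theta}\big]^{-1}.$$

Now differentiate at $\theta'=\theta$. ■

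**Lemma 3.2** *There are functions $\phi_\theta$ with $\|\phi_\theta\|_W\le C$ such that the discrepancy $\Phi_\theta=c+Q_\theta\phi_\theta-\phi_\theta-j(\theta)$ satisfies*

$$0\le\Phi_\theta\le CW,\qquad|\Phi_\theta-\Phi_{\theta'}|\le C|\theta-\theta'|\,W. \tag{4}$$

*For each $\delta>0$, some nonrandomized $f$ has $\Phi_\theta(\cdot,f)\le\delta$. Moreover,*

$$\ell(f,\theta)=\nu_{f,\theta}(\Phi_\theta),\qquad \Big|R_n(\pi,x,\theta)-\sum_{t<n}E^\pi_{\theta,x}\Phi_\theta(x_t,a_t)\Big|\le CW(x). \tag{5}$$

**Proof:** Let $T_\theta u=\inf_a(c+Q_\theta u)$. We use the following facts from [4, Chapters 7 and 9]. The class of lower semianalytic functions is preserved by $T_\theta$ and by pointwise limits. For such functions the infimum is attained within any $\epsilon>0$ by a selector. The discounted value is lower semianalytic and solves its optimality equation.

Fix a state $\bar x$. We first compare approximate solutions. Let $u_1,u_2\in L^\infty_W$ be lower semianalytic, with $u_i(\bar x)=0$ and $\|T_\theta u_i-u_i-j_i\|_W\le\epsilon$ for constants $j_i$. We claim that

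$$|j_1-j_2|+\|u_1-u_2\|_W\le C\epsilon. \tag{6}$$

Let $f_i$ be $\epsilon$-minimizers for $u_i$, and put $u=u_1-u_2$. Then

$$Q_{f_1,\theta}u-3\epsilon W\le u+j_1-j_2\le Q_{f_2,\theta}u+3\epsilon W.$$

So there is a state-dependent mixture $f$ of $f_1$ and $f_2$ for which $g=u+j_1-j_2-Q_{f,\theta}u$ has $\|g\|_W\le3\epsilon$. Since $j_1-j_2=\nu_{f,\theta}(g)$ and $u-\nu_{f,\theta}(u)=G_{f,\theta}g$, (6) follows.

Next, $V_\alpha(\cdot,\theta)=\inf_fV_\alpha(f,\cdot,\theta)$. By Assumption 2.1(c), the functions $u_\alpha=V_\alpha(\cdot,\theta)-V_\alpha(\bar x,\theta)$ therefore have norm at most $C$. With $j_\alpha=(1-\alpha)V_\alpha(\bar x,\theta)$, the discounted equation gives $\|T_\theta u_\alpha-u_\alpha-j_\alpha\|_W\le C(1-\alpha)$. By (6), the pairs $(j_\alpha,u_\alpha)$ converge as $\alpha\uparrow1$ to a solution $(j',\phi_\theta)$ of $T_\theta\phi_\theta=\phi_\theta+j'$.

The integral of $c+Q_\theta\phi_\theta-\phi_\theta-j'$ against $\nu_{f,\theta}$ is $J(f,\theta)-j'$. It is nonnegative, and near-minimizers make it arbitrarily small. Thus $j'=j(\theta)$.

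Finally, $(j(\theta'),\phi_{\theta'})$ solves the equation for $\theta$ up to an error $C|\theta-\theta'|$, so (6) gives the Lipschitz bound in (4). The second part of (5) follows by telescoping and (3). ■

The next lemma reduces arbitrary policies to stationary ones. For $t\ge2$ put

$$N_t=\lfloor t^{1/16}\rfloor,\qquad\alpha_t=1-t^{-1/32},\qquad p_{t,i}=(1-\alpha_t)\alpha_t^i .$$

**Lemma 3.3** *For each $L<\infty$ there are numbers $\omega_t\to0$ such that the following hold whenever $|\theta'-\theta|\le L/\sqrt t$ and $0\le g\le W$ on $\mathbb K$.*

*a) For every $f\in\mathbb F$, we have $\nu_{f,\theta}(g)\ge(1-\omega_t)\nu_{f,\theta'}(g)-\omega_t/t$.*

*b) For every $\pi$ and $x$ there is $f\in\mathbb F$, depending only on $(\pi,x,\theta,t)$, with*

$$\sum_{i\le N_t}p_{t,i}E^\pi_{\theta',x}g(x_i,a_i)\ge(1-\omega_t)\nu_{f,\theta'}(g)-\omega_tW(x)/t .$$

**Proof:** Let $i\le N_t$. If $\zeta(\xi_l)\le t^{3/8}$ for all $l<i$, then the log-likelihood ratio of $(h_i,a_i)$ under the two parameters is at most $Lt^{-1/16}$ in absolute value. For each $l<i$, (3) and Assumptions 2.1(a) and 2.3(a) give

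$$E_{\theta'}\big[W(x_i);\ \zeta(\xi_l)>t^{3/8}\big]\le CW(x)\int_{\zeta>t^{3/8}}\varphi\bar\rho\,ds\le Ct^{-3/2}W(x).$$

Therefore

$$E^\pi_{\theta,x}g(x_i,a_i)\ge e^{-Lt^{-1/16}}E^\pi_{\theta',x}g(x_i,a_i)-Ct^{-23/16}W(x), \tag{7}$$

and the same holds with $\theta$ and $\theta'$ interchanged.

a) Take $\pi=f$ and $i=N_t$ in (7), and integrate over $x$ against $\nu_{f,\theta'}$. The left side becomes at most $\nu_{f,\theta}(g)+C\eta^{N_t}$.

b) We use the occupation measure argument of [5]. Let $\mu=\sum_{i\ge0}p_{t,i}P^\pi_{\theta,x}((x_i,a_i)\in\cdot)$, and disintegrate it as $\mu_X(dx)f(da\mid x)$ with $f\in\mathbb F$. Then $\mu_X=(1-\alpha_t)\delta_x+\alpha_t\mu_XQ_{f,\theta}$, so $\mu_X=\sum_ip_{t,i}\delta_xQ^i_{f,\theta}$.

Since $g\ge0$, we may discard the terms with $i<N'=\lfloor t^{1/64}\rfloor$. This gives

$$\mu(g)\ge\alpha_t^{N'}\nu_{f,\theta}(g)-M\eta^{N'}W(x).$$

In the definition of $\mu(g)$, the terms with $i>N_t$ contribute at most $C\alpha_t^{N_t}W(x)$. Now $\alpha_t^{N'}\to1$, while $\eta^{N'}$ and $\alpha_t^{N_t}$ are $o(1/t)$. Apply (7), with the parameters interchanged, to the terms with $i\le N_t$, and apply (a) to $\nu_{f,\theta}(g)$. ■

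**The curvature constant.** By Lemma 3.1, the function

$$w(\theta)=\tfrac12C_1|\theta|^2-j(\theta)$$

is a supremum of convex functions, and it is Lipschitz. Alexandrov's theorem [7, Section 6.4] states that a convex function has a second-order Taylor expansion, with remainder $o(|\Delta|^2)$, at almost every point. We call such a point of $w$ *regular*, and write $\nabla^2j(\theta)$ for the resulting Hessian of $j$.

**Definition 3.4** *Let $\mathcal L=\operatorname{tr}[I(\theta)^{-1}\nabla^2]$, and set*

$$\sigma(\theta)=\lim_{\epsilon\downarrow0}\ \inf\{\mathcal LJ(f,\theta):\ell(f,\theta)<\epsilon\}.$$

*At regular points put $\kappa(\theta)=\frac12[\sigma(\theta)-\mathcal Lj(\theta)]$ and $H_f=\nabla^2J(f,\theta)-\nabla^2j(\theta)$.*

This agrees with (2). The information $I$ is Lipschitz by Assumption 2.3(a), so $\ell(f,\cdot)$ and $\mathcal LJ(f,\cdot)$ are bounded and Lipschitz, uniformly in $f$. Hence $\sigma$ is bounded and lower semicontinuous, and in particular measurable.

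**Lemma 3.5** *a) Let $\theta$ be regular, $t_n\to\infty$ and $f_n\in\mathbb F$. Put $l_n(u)=t_n\ell(f_n,\theta+u/\sqrt{t_n})$. Along a subsequence, $l_n$ converges locally uniformly either to $+\infty$ or to*

$$q(u)=q_0+\tfrac12(u-v)^\top H(u-v),$$

*where $q_0\ge0$, $v\in\mathbb R^d$, $H=\lim H_{f_n}\succeq0$ and $\frac12\operatorname{tr}[I(\theta)^{-1}H]\ge\kappa(\theta)$.*

*b) We have $\kappa\ge0$. The integral $\int_\Theta\kappa\,d\theta$ is bounded in terms of $\Theta$, $\iota$ and $C_1$ alone.*

**Proof:** a) By Lemma 3.1 and regularity, $l_n$ differs by a locally uniform $o(1)$ from a quadratic polynomial $q_n$ with bounded Hessian $H_{f_n}$. If $l_n$ does not tend to $+\infty$ locally uniformly, then along a subsequence $l_n(u_n)$ is bounded for some bounded sequence $u_n$. For large $n$ we have $q_n\ge-1$ on the unit ball around $u_n$, so $\nabla q_n(u_n)$ is bounded.

A further subsequence thus converges to a nonnegative quadratic polynomial, which must have the stated form. In particular $\ell(f_n,\theta)\to0$, and the definition of $\sigma$ gives the trace bound.

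b) Apply (a) to a sequence with $\ell(f_n,\theta)\le1/t_n$ and $\mathcal LJ(f_n,\theta)\to\sigma(\theta)$. This gives $\kappa\ge0$. Also $\kappa\le C(1+\operatorname{tr}\nabla^2w)$. On each line parallel to the $i$th axis, convexity bounds the integral of $\partial_{ii}w$ by twice the Lipschitz constant of $w$. ■

The value $\sigma(\theta)$ can be approached by policies that are nearly optimal at every state.

**Lemma 3.6** *For all $\theta\in\Theta$ and $\delta>0$,*

$$\inf\{\mathcal LJ(f,\theta):\Phi_\theta(\cdot,f)\le\delta W\}\le\sigma(\theta).$$

**Proof:** Take $f_n$ with $\ell(f_n,\theta)\to0$ and $\mathcal LJ(f_n,\theta)\to\sigma(\theta)$, and a selector $f^*$ with $\Phi_\theta(\cdot,f^*)\le\delta$. Let $\tilde f_n$ draw an action $a$ from $f_n$ and replace it by $f^*(x)$ if $\Phi_\theta(x,a)>\delta W(x)$. Then $\Phi_\theta(\cdot,\tilde f_n)\le\delta W$.

Put $g=W1_{\{\Phi_\theta>\delta W\}}$, so that $g\le\Phi_\theta/\delta$, and put $e_n=J(f_n,\cdot)-J(\tilde f_n,\cdot)$. With $u=G_{\tilde f_n,\theta'}c(\cdot,\tilde f_n)$, Poisson's equation gives

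$$e_n(\theta')=\nu_{f_n,\theta'}\big[c(\cdot,f_n)-c(\cdot,\tilde f_n)+(Q_{f_n,\theta'}-Q_{\tilde f_n,\theta'})u\big].$$

Hence $|e_n(\theta')|\le C\nu_{f_n,\theta'}(g)$. For large $t$ and $|\theta'-\theta|\le t^{-1/2}$, Lemma 3.3(a) bounds this by $C[\ell(f_n,\theta)/\delta+\omega_t/t]$. Taking second differences with step $t^{-1/2}$ and using Lemma 3.1, we get

$$\|\nabla^2e_n(\theta)\|\le C\big[t\,\ell(f_n,\theta)/\delta+\omega_t+t^{-1/2}\big].$$

Let $n\to\infty$ and then $t\to\infty$. ■

**Estimation.** Let $\mathfrak n_\theta$ be the density of $N(0,I(\theta)^{-1})$. The last lemma says that, in logarithmic average, almost every fixed parameter behaves like a draw from the approximate posterior.

**Lemma 3.7** *Fix $\pi$, $x$ and $K<\infty$. Let $Y_t(h_t,\vartheta)\in[0,K]$ be measurable in $h_t$ and $K\sqrt t$-Lipschitz in $\vartheta\in\mathbb R^d$. Put*

$$\bar Y_t(\theta)=\int Y_t(h_t,\hat\theta_t+z/\sqrt t)\,\mathfrak n_\theta(z)\,dz,\qquad D_t(\theta)=E_\theta[Y_t(h_t,\theta)-\bar Y_t(\theta)].$$

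*Then $\sum_{2\le t\le n}D_t(\theta)/t=o(\log n)$ for almost every $\theta$.*

**Proof:** In this proof constants may depend on $K$.

*Small scales.* The score of $h_t$ has $L^2$ norm at most $C\sqrt t$. So the laws of $h_t$ under $\theta$ and $\theta'$ are within $C\sqrt t|\theta-\theta'|$ in total variation. Also $\|\mathfrak n_\theta-\mathfrak n_{\theta'}\|_1\le C|\theta-\theta'|$. Hence $D_t$ is $C\sqrt t$-Lipschitz.

*Large scales.* Fix $\theta$ and $\lambda\ge1$. Let $\mathcal U$ be the family of axis-parallel cubes that contain $0$ and have side in $[\lambda,2\lambda]$. We claim that

$$\limsup_{t\to\infty}\ \sup_{U\in\mathcal U}\frac1{|U|}\Big|\int_UD_t(\theta+u/\sqrt t)\,du\Big|\le\frac C\lambda. \tag{8}$$

Write $\mathfrak n=\mathfrak n_\theta$, and let $\Lambda_t(u)$ be the likelihood ratio of $\theta+u/\sqrt t$ to $\theta$. Taylor's formula and Assumption 2.3 give, uniformly for bounded $u$,

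$$\Lambda_t(u)=\exp\big(u^\top IZ_t-\tfrac12u^\top Iu+o_P(1)\big)=\frac{\mathfrak n(u-Z_t)}{\mathfrak n(Z_t)}+o_P(1).$$

Along convergent sequences $u_t$, these variables and their limits in law have mean one, so they are uniformly integrable. Given $\epsilon>0$, we can therefore choose $R$ with the following property. For large $t$, replacing $\Lambda_t(u)$ by $1_{\{|Z_t|\le R\}}\mathfrak n(u-Z_t)/\mathfrak n(Z_t)$ causes an $L^1$ error of at most $\epsilon$, uniformly in $u\in\bigcup\mathcal U$.

Put $y(u)=Y_t(h_t,\theta+u/\sqrt t)$, so that $\bar Y_t(\theta)=\int y(u)\mathfrak n(u-Z_t)du$. Since $\bar Y_t(\theta+u/\sqrt t)=\bar Y_t(\theta)+o(1)$, the integral in (8) is within $(K\epsilon+o(1))|U|$ of

$$E_\theta\Big[\frac{1_{\{|Z_t|\le R\}}}{\mathfrak n(Z_t)}\int_U\big(y(u)-\bar Y_t(\theta)\big)\,\mathfrak n(u-Z_t)\,du\Big].$$

The inner integral is the covariance of $1_U$ and $y$ under the density $\mathfrak n(\cdot-Z_t)$. Its absolute value is at most $Kp_U(Z_t)(1-p_U(Z_t))$, where $p_U(z)=\int_U\mathfrak n(u-z)du$.

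The functions $p_U$ are equicontinuous, and the limit law of $Z_t$ has density $\mathfrak n$. Up to a uniform $o(1)$, the last display is thus bounded in absolute value by

$$K\int p_U(1-p_U)\,dz=K\int_UP(u+Z-Z'\notin U)\,du\le C|U|/\lambda,$$

where $Z,Z'$ are independent with density $\mathfrak n$. Letting $\epsilon\downarrow0$ proves (8).

*Intermediate scales.* Work on a dyadic cube inside $\Theta$, with normalized Lebesgue measure. Let $\mathcal E_i$ denote averaging over dyadic cubes of side $2^{-i}$, and put $B_i=\sum_{4^i\le t<4^{i+1}}D_t/t$, so that $|B_i|\le3K$. For an integer $L\ge1$ and large $i$, write

$$B_i=(B_i-\mathcal E_{i+L}B_i)+(\mathcal E_{i+L}B_i-\mathcal E_{i-L}B_i)+\mathcal E_{i-L}B_i .$$

By the Lipschitz bound, the first term is at most $C2^{-L}$ in absolute value. By (8), $\limsup_i|\mathcal E_{i-L}B_i|\le C2^{-L}$ at every point. Along each residue class of $i$ modulo $2L$, the middle terms are bounded martingale differences, so their Cesàro means tend to zero almost everywhere. Letting $L\to\infty$ gives $\sum_{i\le m}B_i=o(m)$ almost everywhere, which is the assertion. ■

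## 4 Adaptive policies in the average case

Put $t_k=k^5$. For $k\ge2$, fix a finite $1/t_k$-net of $\Theta$, and let $\vartheta_k$ be a point of the net nearest to $\hat\theta_{t_{k-1}}$. Define

$$\mathbb F_k(\vartheta)=\{f\in\mathbb F:\Phi_\vartheta(\cdot,f)\le k^{-2}W\}.$$

**Definition 4.1** *A plug-in policy acts arbitrarily before time $t_2$. During $t_k\le t<t_{k+1}$ it uses a stationary policy $f_k\in\mathbb F_k(\vartheta_k)$, determined by $k$ and $\vartheta_k$, with $\ell(f_k,\vartheta_k)\le C/t_k$.*

*The policy $\hat\pi$ is obtained by letting $f_k$ minimize over $\mathbb F_k(\vartheta_k)$, to within $t_k^{-2}$,*

$$J(f,\vartheta_k)+\frac1{2t_k}\mathcal LJ(f,\vartheta_k). \tag{9}$$

By Lemma 3.2 and the boundedness of $\mathcal LJ$, the policy $\hat\pi$ is a plug-in policy. Since the nets are finite, no measurable selection in $\vartheta$ is needed. To second order, (9) is the cost of $f$ averaged over the approximate posterior.

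**Theorem 4.2** *Suppose that Assumptions 2.1 and 2.3 hold.*

*a) For almost every $\theta$ and every $x$,*

$$\lim_{n\to\infty}\frac{R_n(\hat\pi,x,\theta)}{\log n}=\kappa(\theta).$$

*b) For every policy $\pi$ and every $x$, almost every $\theta$ satisfies*

$$\liminf_{n\to\infty}\frac{R_n(\pi,x,\theta)}{\log n}\ge\kappa(\theta).$$

**Theorem 4.3** *Under the same assumptions, every plug-in policy has regret $O(\log n)$ at each regular $\theta$, and $O(\sqrt n)$ at each $\theta$. For $0<\gamma<1/2$, its regret is $O(n^\gamma)$ outside a set of zero Hausdorff measure $\mathcal H^{d-2\gamma}$.*

We prove Theorem 4.3 first. Throughout, $k=k(t)$ is the index with $t_k\le t<t_{k+1}$. Note that $t_{k-1}/t\to1$.

**Proof of Theorem 4.3.** By (4), $\|\Phi_\theta(\cdot,f_k)\|_W\le k^{-2}+C|\vartheta_k-\theta|$. Assumption 2.1(c) and (5) then give

$$\sum_{t_k\le t<t_{k+1}}\big|E_\theta\Phi_\theta(x_t,a_t)-E_\theta\ell(f_k,\theta)\big|\le CE_\theta\big[(k^{-2}+|\vartheta_k-\theta|)W(x_{t_k})\big].$$

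The estimate $\vartheta_k$ is known at time $t_{k-1}$, and $E_\theta|\vartheta_k-\theta|=O(k^{-5/2})$. Conditioning at that time and using (3), we see that the right side is $O(k^{-2})$. Thus

$$R_n=\sum_{t_2\le t<n}E_\theta\ell(f_{k(t)},\theta)+O(1). \tag{10}$$

Since $\ell(f,\cdot)$ is Lipschitz, this is $O(\sqrt n)$.

Put $\Delta=\vartheta_k-\theta$, and suppose that $\theta+2\Delta\in\Theta$. By Lemma 3.1,

$$J(f_k,\theta)+J(f_k,\theta+2\Delta)\le2J(f_k,\vartheta_k)+C_1|\Delta|^2.$$

Using $J(f_k,\theta+2\Delta)\ge j(\theta+2\Delta)$, we obtain

$$\ell(f_k,\theta)\le2\ell(f_k,\vartheta_k)+w(\theta)-2w(\theta+\Delta)+w(\theta+2\Delta)\le\frac C{t_k}+w_\theta(2\Delta). \tag{11}$$

Here $w_\theta(y)=w(\theta+y)-w(\theta)-p\cdot y\ge0$, where $p$ is a subgradient of $w$ at $\theta$.

At a regular point, $w_\theta(y)=O(|y|^2)$. Since $\ell$ is bounded, it follows that for all values of $\vartheta_k$,

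$$\ell(f_k,\theta)\le C_\theta\big(1/t_k+|\vartheta_k-\theta|^2\big). \tag{12}$$

With (10), this gives $O(\log n)$.

Finally, let $\mu$ be the distributional Laplacian of $w$, which is a positive Radon measure. By the density theorem [14, Theorem 6.9], for $\mathcal H^{d-2\gamma}$-almost every $\theta$ we have $\mu(B(\theta,r))=O(r^{d-2\gamma})$ as $r\downarrow0$. At such a point, Green's formula shows that the mean of $w_\theta$ over the sphere of radius $R$ equals

$$\frac1{|\mathbb S^{d-1}|}\int_0^R\mu(B(\theta,r))\,r^{1-d}\,dr=O(R^{2-2\gamma}).$$

Since $w_\theta$ is convex and nonnegative, $w_\theta(y)$ is at most $2^d$ times its mean over $B(0,2|y|)$. So $w_\theta(y)=O(|y|^{2-2\gamma})$. Now (11) gives $E_\theta\ell(f_k,\theta)=O(t_k^{\gamma-1})$, and (10) completes the proof. ■

**Proof of Theorem 4.2(a).** Almost every $\theta$ is regular and is a point of approximate continuity of $\sigma$. Fix such a point and put $v_k=\sqrt{t_k}(\vartheta_k-\theta)$. We first show that, in probability,

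$$\mathcal LJ(f_k,\theta)\to\sigma(\theta),\qquad t_k\ell(f_k,\theta)-\tfrac12v_k^\top H_{f_k}v_k\to0. \tag{13}$$

The vectors $v_k$ are tight, and $f_k$ is determined by $k$ and $\vartheta_k$. It therefore suffices to treat deterministic subsequences along which $v_k\to v$.

Approximate continuity provides points $\theta_k$ with $\sqrt{t_k}(\theta_k-\theta)\to v$ and $\sigma(\theta_k)\to\sigma(\theta)$. Lemma 3.6 provides policies $\tilde f_k$ with

$$\Phi_{\theta_k}(\cdot,\tilde f_k)\le t_k^{-2}W,\qquad\mathcal LJ(\tilde f_k,\theta_k)\le\sigma(\theta_k)+1/k .$$

Since $|\theta_k-\vartheta_k|=o(k^{-5/2})$, (4) shows that $\tilde f_k\in\mathbb F_k(\vartheta_k)$ for large $k$. Also $t_k\ell(\tilde f_k,\theta_k)\to0$. So every limit in Lemma 3.5(a) for the sequence $\tilde f_k$ is a quadratic that vanishes at $v$, and hence $t_k\ell(\tilde f_k,\vartheta_k)\to0$.

Comparing $f_k$ with $\tilde f_k$ in (9) gives

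$$t_k\ell(f_k,\vartheta_k)+\tfrac12\mathcal LJ(f_k,\theta)\le\tfrac12\sigma(\theta)+o(1).$$

On the other hand $\ell(f_k,\theta)\to0$, so $\liminf\mathcal LJ(f_k,\theta)\ge\sigma(\theta)$. This proves the first part of (13), and also that $t_k\ell(f_k,\vartheta_k)\to0$. Every limit in Lemma 3.5(a) for the sequence $f_k$ is therefore of the form $\frac12(u-v)^\top H(u-v)$. Evaluating at $u=0$ proves the second part.

By Assumption 2.3(c), $v_{k(t)}-Z_t\to0$ in probability. The fourth moment bound and (12) give uniform integrability. Hence

$$t\,E_\theta\ell(f_k,\theta)=\tfrac12E_\theta\big[Z_t^\top(\Sigma_k-\Sigma)Z_t\big]+o(1), \tag{14}$$

where $\Sigma_k=\nabla^2J(f_k,\vartheta_k)+C_1\mathrm{Id}\succeq0$ and $\Sigma=\nabla^2j(\theta)+C_1\mathrm{Id}$.

The matrix $\Sigma$ is deterministic, so $E_\theta[Z_t^\top\Sigma Z_t]\to\operatorname{tr}[I^{-1}\Sigma]$. The matrix $\Sigma_k$ may oscillate and may be correlated with $Z_t$, but it is a function of the data alone. For integers $K\ge4C_1$, apply Lemma 3.7 to

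$$Y_t(h_t,\vartheta)=K\wedge\tfrac t2(\vartheta-\hat\theta_t)^\top\Sigma_k(\vartheta-\hat\theta_t).$$

By the fourth moment bound, truncation at $K$ changes both expectations in $D_t$ by at most $C_\theta/K$. Letting $K\to\infty$, we obtain for almost every $\theta$

$$\sum_{t_2\le t\le n}\frac1tE_\theta\big[Z_t^\top\Sigma_kZ_t-\operatorname{tr}(I^{-1}\Sigma_k)\big]=o(\log n).$$

The exceptional set does not depend on $x$, because $Y_t$ depends only on the disturbances. By (13), $\frac12E_\theta\operatorname{tr}[I^{-1}(\Sigma_k-\Sigma)]\to\kappa(\theta)$. Together with (10) and (14), this proves (a). ■

**Proof of Theorem 4.2(b).** For each history, define the normalized regret over the next window,

$$\Psi_t(h_t,\theta)=t\sum_{i\le N_t}p_{t,i}\,E_\theta[\Phi_\theta(x_{t+i},a_{t+i})\mid h_t].$$

The conditional expectation is computed from the continuation of $\pi$ after $h_t$. The function $\Psi_t$ is nonnegative and continuous in $\theta$. For an integer $K$, put

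$$Y_t(h_t,\vartheta)=K\wedge\inf_{\theta'\in\Theta}\big\{\Psi_t(h_t,\theta')+K\sqrt t\,|\theta'-\vartheta|\big\}.$$

These functions satisfy the hypotheses of Lemma 3.7. Fix a regular $\theta$ at which its conclusion holds for every $K$. Almost every $\theta$ is of this kind.

*Step 1: comparison with the regret.* Put $r_m=E_\theta\Phi_\theta(x_m,a_m)\ge0$. Since $Y_t(h_t,\theta)\le\Psi_t(h_t,\theta)$,

$$\sum_{2\le t\le n}\frac{E_\theta Y_t(h_t,\theta)}t\le\sum_{m\le2n}\bar p_mr_m,\qquad\bar p_m=\sum_{t:\,0\le m-t\le N_t}p_{t,m-t}.$$

In the sum defining $\bar p_m$ we have $\alpha_t\le\alpha_m$ and $1-\alpha_t\le(1+o(1))(1-\alpha_m)$. Hence $\limsup\bar p_m\le1$. By (5) and Lemma 3.7,

$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\liminf_{t\to\infty}E_\theta\bar Y_t(\theta). \tag{15}$$

*Step 2: a bound along individual histories.* Let $K\ge\kappa(\theta)$ and $K\ge4\sup_f\|H_f\|$. Consider any sequence of histories $h_t$, with $t\to\infty$, along which $Z_t$ and $W(x_t)$ are bounded. We claim that

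$$\liminf\bar Y_t(\theta)\ge\kappa(\theta)-C_\theta/K. \tag{16}$$

Apply Lemma 3.3(b) to the continuation policy, with $g$ a constant multiple of $\Phi_{\theta'}$. It gives $f_t\in\mathbb F$ such that, locally uniformly in $u$,

$$\Psi_t(h_t,\theta+u/\sqrt t)\ge(1-o(1))\,l_t(u)-o(1),\qquad l_t(u)=t\,\ell(f_t,\theta+u/\sqrt t).$$

Pass to a subsequence that realizes the lower limit in (16), and along which $Z_t\to z$ and $l_t$ converges as in Lemma 3.5(a). Put $y_t(u)=Y_t(h_t,\theta+u/\sqrt t)$. In the infimum defining $y_t(u)$, only the points $\theta'=\theta+u'/\sqrt t$ with $|u'-u|\le1$ matter.

If $l_t\to\infty$, then $y_t\to K$ and (16) holds. Otherwise $l_t\to q$, a quadratic with Hessian $H$. Whenever $q(u')\le K$ and $|u-u'|\le1$,

$$q(u)\le q(u')+\big(\sqrt{2K\|H\|}+\tfrac12\|H\|\big)|u-u'|\le q(u')+K|u-u'|.$$

Therefore $\liminf y_t(u)\ge K\wedge q(u)$.

Let $Z$ have density $\mathfrak n_\theta$. Anderson's lemma [18, Lemma 8.5] states that translating a centered Gaussian vector cannot decrease the mean of a nonnegative function with convex symmetric sublevel sets. Combining it with Fatou's lemma and the inequality $K\wedge y\ge y-y^2/K$, we get

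$$\liminf\bar Y_t(\theta)\ge E[K\wedge q(z+Z)]\ge E\big[K\wedge\tfrac12Z^\top HZ\big]\ge\tfrac12\operatorname{tr}[I^{-1}H]-C_\theta/K .$$

The trace bound in Lemma 3.5(a) now gives (16).

*Step 3: conclusion.* Under $\theta$ the variables $Z_t$ and $W(x_t)$ are tight, and $\bar Y_t\ge0$. So (16) implies $\liminf E_\theta\bar Y_t(\theta)\ge\kappa(\theta)-C_\theta/K$. Insert this in (15) and let $K\to\infty$. ■

## 5 Adaptive policies in the discounted case

The policy $\hat\pi$ involves no discount factor. It nevertheless has the smallest discounted regret, to leading order, as $\alpha\uparrow1$.

**Theorem 5.1** *Suppose that Assumptions 2.1 and 2.3 hold. For every $\pi$ and $x$, almost every $\theta$ satisfies*

$$\liminf_{\alpha\uparrow1}\frac{V_\alpha(\pi,x,\theta)-V_\alpha(x,\theta)}{\log\frac1{1-\alpha}}\ \ge\ \kappa(\theta)\ =\ \lim_{\alpha\uparrow1}\frac{V_\alpha(\hat\pi,x,\theta)-V_\alpha(x,\theta)}{\log\frac1{1-\alpha}}.$$

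**Proof:** Put $r_t=E^\pi_{\theta,x}\Phi_\theta(x_t,a_t)$. Summation by parts and (3) give

$$V_\alpha(\pi,x,\theta)=\frac{j(\theta)}{1-\alpha}+\sum_t\alpha^tr_t+O(1),$$

uniformly in $\pi$ and $\alpha$. We always have $r_t\ge0$, and by Lemma 3.2 some policy has $r_t\le2^{-t}$. Hence $V_\alpha(x,\theta)=j(\theta)/(1-\alpha)+O(1)$. By (5),

$$V_\alpha(\pi,x,\theta)-V_\alpha(x,\theta)=(1-\alpha)\sum_{n\ge1}\alpha^{n-1}R_n(\pi,x,\theta)+O(1).$$

Since $(1-\alpha)\sum_n\alpha^{n-1}\log n\sim\log\frac1{1-\alpha}$, the result follows from Theorem 4.2. ■

## 6 Examples

**Example 6.1 (A controlled queue).** As in [15, Section 6], let $x_{t+1}=(x_t+a_t-\xi_t)^+$ be the waiting time in a single-server queue. The service time $a_t$ is chosen from an arbitrary nonempty Borel set $A\subset(0,\bar a]$. The interarrival times are gamma distributed with unknown shape $\theta_1$ and rate $\theta_2$. We assume that $\overline\Theta\subset\{\theta_2>0,\ \theta_1>\bar a\theta_2\}$.

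For small $\lambda>0$ we have $\beta=\sup_\theta E_\theta e^{\lambda(\bar a-\xi)}<1$. Take $W(x)=\bar be^{\lambda x}$ with $\bar b\ge1$, and $\varphi=e^{\lambda\bar a}$. Remark 2.2 applies with $m=\delta_0$ and $\psi(x,a)=P_\theta(\xi\ge x+a)$. Remark 2.4 applies with $T(s)=(\log s,-s)$. Thus Theorems 4.2, 4.3 and 5.1 hold for every Borel cost with $0\le c(x,a)\le\bar be^{\lambda x}$.

The remaining examples share one construction. Given a loss $\Gamma(a,s)\ge0$, add to the disturbance an independent fair coin $\epsilon_t\in\{0,1\}$, and set

$$x_{t+1}=2\epsilon_t\Gamma(a_t,\xi_t),\qquad c(x,a)=x,\qquad W(x)=1+x .$$

In each case below $Q_\theta W$ is bounded and $Q_\theta\ge\frac12\delta_0$. So Assumption 2.1 holds with $\varphi=1+2\sup_a\Gamma(a,\cdot)$. Moreover $j(\theta)=\inf_aE_\theta\Gamma(a,\xi)$, and (5) holds with $\Phi_\theta(x,a)=E_\theta\Gamma(a,\xi)-j(\theta)$.

**Example 6.2 (The correction in (9) is needed).** Let $\xi\sim N(\theta,1)$ and $\Theta=(-1,1)$. The actions are pairs $(a,i)\in[-1,1]\times\{1,2\}$, and $\Gamma=i[(s-a)^2-1]+2$. Then $j\equiv2$ and $\Phi_\theta=i(\theta-a)^2$.

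Both $(\vartheta_k,1)$ and $(\vartheta_k,2)$ are exactly optimal for the estimated parameter. The corresponding plug-in policies have regrets asymptotic to $\log n$ and $2\log n$. So substituting an efficient estimate into an optimal policy does not by itself attain $\kappa$.

**Example 6.3 (Theorem 4.3 is sharp).** *For each $d\ge1$ and $0<\gamma<1/2$, there is a model satisfying both assumptions in which every policy has $\limsup n^{-\gamma}R_n>0$ on a set of positive $\mathcal H^{d-2\gamma}$ measure.*

Let $\xi\sim N(\theta,\mathrm{Id})$ and $\Theta=(-1,2)^d$. Define $\tau<1/2$ by $\tau^{1-2\gamma}=1/2$, and let $\mu$ be the symmetric Cantor measure on $[0,1]$ with ratio $\tau$. Put $g(y)=\int(y-z)^+\mu(dz)$, $A=[0,1]$, and

$$\Gamma(a,s)=1+|s_1|-g(a)-g'(a)(s_1-a).$$

For $\theta_1\in[0,1]$, the discrepancy $\Phi_\theta(x,a)$ is the integral of $|\theta_1-z|\,\mu(dz)$ over the interval between $a$ and $\theta_1$.

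Given $t\ge1$, let $i$ be the least integer with $\tau^i\le t^{-1/2}$. Each Cantor interval of generation $i$ contains four intervals $I_1<I_2<I_3<I_4$ of generation $i+2$. Pair each $\theta$ having $\theta_1\in I_1$ with its translate $\theta^*$ having $\theta_1^*\in I_4$.

Every action lies to the right of $I_2$ or to the left of $I_3$. So one of its two discrepancies is at least

$$2^{-i-2}\tau^{i+1}(1-2\tau)\ge c_0t^{\gamma-1},$$

where $c_0>0$. By Pinsker's inequality, the laws of $(h_t,a_t)$ under $\theta$ and $\theta^*$ are within $1/2$ in total variation. Let $\tilde\mu$ be the product of $\mu$ and Lebesgue measure on $[0,1]^{d-1}$. Then

$$\int P_\theta\big(\Phi_\theta(x_t,a_t)\ge c_0t^{\gamma-1}\big)\,\tilde\mu(d\theta)\ge\tfrac18 .$$

The functions $n^{-\gamma}\sum_{1\le t<n}t^{\gamma-1}P_\theta(\Phi_\theta(x_t,a_t)\ge c_0t^{\gamma-1})$ are uniformly bounded, and their integrals stay away from zero. By Fatou's lemma, their upper limit is positive on a set of positive $\tilde\mu$ measure. Since $\tilde\mu(B(\theta,r))\le Cr^{d-2\gamma}$, that set has positive $\mathcal H^{d-2\gamma}$ measure. The claim follows from (5).

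**Example 6.4 (Failure in infinite dimension).** Give $\theta\in[-1,1]^{\mathbb N}$ the product uniform measure. On $S=[0,1]$, take the analytic densities and the loss

$$\rho_\theta(s)=1+\sum_{k\ge1}2^{-k-1}\theta_k\cos2\pi ks,\qquad\Gamma(a,s)=2-\sum_{k\ge1}k^{-2}a_k\cos2\pi ks,$$

where $a\in\{-1,1\}^{\mathbb N}$. Choosing the wrong sign for $\theta_k$ costs $k^{-2}2^{-k-1}|\theta_k|$ per stage.

Changing the sign of $\theta_k$ changes the density by at most $4^{-k}$ in relative entropy. So up to time $n_k=4^k/2$, the two laws of the history are within $1/2$ in total variation. If $|\theta_k|\ge1/2$, one of the two parameters therefore has $R_{n_k}\ge2^k/(32k^2)-O(1)$.

For each $k$ this bound holds on a set of measure at least $1/4$. Hence, for every policy, there is a set of measure at least $1/4$ on which $\limsup R_n\,n^{-1/2}\log^2n>0$.

## 7 Concluding remarks

For uniformly ergodic models with observed disturbances from a regular finite-dimensional family, logarithmic regret requires no smoothness of the control problem. Smoothness of the disturbance law in its parameter is enough at almost every point. By Lemma 3.5(b), the mean of $\kappa$ is bounded independently of the sizes and dimensions of the state and action spaces.

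The results have three limitations. The convergence in Theorem 4.2 is pointwise in $\theta$, and Example 6.3 shows that exceptional parameters cannot be avoided. The policy $\hat\pi$ may randomize, and we make no claim about the cost of computing it. Finally, Theorem 5.1 concerns the total discounted cost as $\alpha\uparrow1$, which differs from the fixed-discount asymptotic criterion studied in [15].
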